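# A Winding Number Obstruction to Guaranteed Semi-Global Stability of Neural Network Optimal Feedback with Two Bounded Inputs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Some neural network controllers recover the linear quadratic regulator (LQR) gain at the goal state. They are locally stabilizing for all weights and can still approximate nonlinear optimal feedback laws. We show that this guarantee cannot be extended to the whole training domain without losing near-optimality. The result covers every smooth control-affine plant with at least three states, two independent box-constrained inputs, and a controllable linearization, under two conditions. First, some positive definite cost has a proper $\mathcal C^1$ value function that is smooth near the goal. Second, the domain contains a nondegenerate arc of steady states leading from the goal past an input limit. Controllable stable linear plants of these dimensions qualify on large enough domains. For each such plant we construct a constant $c>0$ and infinitely many smooth costs with the same LQR data. Each cost can be optimized to any relative accuracy by a stabilizing network. But a connected family of static stabilizing controllers with the LQR gain is within a factor $1+c$ of optimal, uniformly over initial states, for at most one of these costs. The obstruction is a winding number along the arc of steady states.

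## I. INTRODUCTION

Neural networks (NNs) trained on open loop optimal trajectories can approximate optimal feedback laws in high dimensions. Good test accuracy, however, does not imply stability. Nakamura-Zimmerer, Gong, and Kang [1] report accurate networks that steer a plant to an unwanted steady state. Building on [2], [3], they propose four *QRnet* architectures that reproduce the LQR gain for all weights. These guarantee local asymptotic stability and remain universal approximators. Stability on the rest of the training domain is left to training.

One would like an architecture that stabilizes the whole domain for all weights and can still become near-optimal for any cost. Stability guarantees for all weights are available for controllers with memory, through Youla-type parameterizations [4]–[6]. For static feedback there is a topological requirement: weight space is connected, so all the controllers of such an architecture lie in one connected component of the stabilizing feedbacks.

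Earlier results suggest that this requirement is harmless when the full state is measured. The stabilizing linear state feedback gains form a connected set [7]. Stable vector fields with convex Lyapunov functions can be deformed into one another [8], and the globally stable vector fields with a hyperbolic equilibrium form a weakly contractible space [9]. A local and a global stabilizer cannot always be united by continuous feedback [10], but the LQR gain can be prescribed when a suitable control Lyapunov function exists and the input is unbounded [11]. Disconnected sets of stabilizers are known for structured feedback [12], and classical degree arguments concern the existence of a stabilizer [13], [14]. We know of no earlier result that disconnects the stabilizing full-state feedbacks of a controllable linear plant.

This paper makes two contributions, both for plants with two bounded inputs and at least three states, under the assumptions of Section II. First, we show that the stabilizing feedbacks with the LQR gain form infinitely many components, distinguished by a winding number. Second, we show that near-optimal closed loop cost determines this number. Together these facts give a lower bound on the worst-case suboptimality of every static architecture with the LQR gain and a semi-global guarantee.

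The proofs borrow three ideas: Artstein's passage from control Lyapunov functions to feedback [15], inverse optimality with prescribed local behavior as in [11], and the deformation of a vector field into the chords of its trajectories (see [13] and the history in [9]). The main new ingredient is a control Lyapunov function that can be twisted in the actuated directions.

Section II describes the plants and costs. Section III states the results and discusses their scope, and Section IV concludes. The longer proofs are in the Appendix.

## II. PROBLEM SETTING

We consider the optimal control problem

$$\text{minimize } J_q[u;x_0]=\int_0^\infty \big(q(x)+|u|_R^2\big)\,dt \quad\text{subject to}\quad \dot x=f(x)+g(x)u,\ \ u\in\mathbb U. \tag{1}$$

Here $x\in\mathbb R^n$, $x(0)=x_0$, $f$ and $g$ are smooth, $f(0)=0$, and $|u|_R^2=u^TRu$. The set $\mathbb U\subset\mathbb R^2$ is a compact box with $0$ in its interior. The training domain $\mathbb X$ is a compact neighborhood of the origin. Solutions that escape in finite time have infinite cost.

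Let $A=f'(0)$ and $B=g(0)$, and fix positive definite $Q$ and $R$. Let $P$ be the positive definite solution of $Q+A^TP+PA-PBR^{-1}B^TP=0$. The LQR gain is $K=R^{-1}B^TP$.

**Definition 1 (Regular cost):** A smooth state cost $q$ is *regular* if $q=x^TQx+O(|x|^3)$ near the origin, $\inf_{|x|\ge r}q>0$ for all $r>0$, and the Hamilton-Jacobi-Bellman equation

$$\min_{u\in\mathbb U}\big\{q+|u|_R^2+\nabla V\cdot(f+gu)\big\}=0 \tag{2}$$

has a $\mathcal C^1$ solution $V\ge0$ with compact sublevel sets on some open set $\mathcal O\supset\mathbb X$. We also require $V$ to be smooth near the origin, with $V=x^TPx+O(|x|^3)$.

This is a precise form of the regularity expected in [1, Sec. III-E]. The minimizer $u^*$ in (2) is continuous. It is smooth near the origin, with Jacobian $-K$. By strong convexity,

$$q+|u|_R^2+\nabla V\cdot(f+gu)\ge|u-u^*|_R^2\qquad\text{for all }u\in\mathbb U. \tag{3}$$

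A trajectory of finite cost comes arbitrarily close to the origin. Going backward in time from there, (3) bounds $V$ by the cost, so the trajectory lies in $\mathcal O$. Integration gives

$$J_q[u;x_0]-V(x_0)\ge\int_0^\infty|u(t)-u^*(x(t))|_R^2\,dt. \tag{4}$$

Along solutions under $u^*$ we have $\dot V=-q-|u^*|_R^2$. Hence $V$ is the value function, and $u^*$ has no closed loop equilibrium other than the origin.

**Assumption 1:** We have $n\ge3$ and $\operatorname{rank}B=2$, the pair $(A,B)$ is controllable, and there is a regular cost $q$.

**Assumption 2 (Trim arc):** There are smooth curves $\bar x:[0,1]\to\operatorname{int}\mathbb X$ and $\bar u:[0,1]\to\mathbb R^2$ with $f(\bar x)+g(\bar x)\bar u=0$ such that

1. $\bar x(0)=0$, $\bar u(0)=0$, $\bar x'(0)\ne0$, and $\bar x(s)\ne0$ for $s>0$;
2. $\bar u(1)\notin\mathbb U$;
3. $g(\bar x(s))$ has rank $2$ and $[A(s),\,g(\bar x(s))]$ has rank $n$, where $A(s)$ is the Jacobian of $x\mapsto f(x)+g(x)\bar u(s)$ at $\bar x(s)$.

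In words, a branch of steady states leads from the goal to a state that the actuators cannot hold.

**Example 1 (Stable linear plants):** Let $\dot x=Ax+Bu$ be controllable, with $A$ Hurwitz, $n\geq3$, and $\operatorname{rank}B=2$. Take $q=x^TQx$. The value function is convex, and it is a fixed quadratic plus an infimum of affine functions. It is therefore $\mathcal C^1$ and solves (2). It dominates $x^TPx$, with equality near the origin, so Assumption 1 holds. For any $u_1\notin\mathbb U$, the arc $\bar u=su_1$, $\bar x=-sA^{-1}Bu_1$ satisfies Assumption 2 once $\mathbb X$ is large enough.

## III. LIMITS OF STABILITY BY CONSTRUCTION

### A. ANCHORED ARCHITECTURES

A *controller* is a locally Lipschitz map $\hat u:\mathbb R^n\to\mathbb U$ with $\hat u(x)=-Kx+o(|x|)$. Every controller is locally asymptotically stabilizing. It is *stabilizing* if all closed loop trajectories from $\mathbb X$ converge to the origin. It is *$\alpha$-optimal* for a regular cost $q$ if

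$$J_q[\hat u;x]\le\alpha V(x)\qquad\text{for all }x\in\mathbb X .$$

An $\alpha$-optimal controller is stabilizing, since its trajectories come arbitrarily close to the origin. We measure distances between controllers by

$$\|\hat u-\hat v\|=\sup_{x\in\mathbb X\setminus\{0\}}|\hat u(x)-\hat v(x)|/|x|. \tag{5}$$

**Definition 2 (Architecture):** An *architecture* is any set of controllers that is connected with respect to (5).

This includes every family that depends continuously in $\mathcal C^1$ on parameters in a connected set, whatever its size or computational cost. It also includes unions of such families over all widths and depths, provided that they share one member.

The four designs of [1] are architectures in this sense. We use the $u_{\rm mat}$-*QRnet*,

$$\hat u(x)=\sigma\big(\operatorname{sat}(-Kx)+[\mathcal N(x)-\mathcal N(0)]x\big). \tag{6}$$

Here $\mathcal N$ is a matrix-valued $\tanh$ network and $\operatorname{sat}$ is the projection onto $\mathbb U$. The map $\sigma$ is a Lipschitz diffeomorphism from $\mathbb R^2$ onto $\operatorname{int}\mathbb U$, with $\sigma(0)=0$ and $\sigma'(0)=I$. A weighted version of the approximation theorem in [1] shows that near-optimality is attainable for each cost separately.

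**Proposition 1 (Approximation capacity):** For every regular cost and every $\varepsilon>0$, some controller of the form (6) is $(1+\varepsilon)$-optimal.

### B. MAIN RESULT

**Theorem 1 (No semi-global guarantee):** Under Assumptions 1 and 2, there is $c>0$ with the following property. For every $r>0$ there are regular costs $q_j$, $j\in\mathbb Z$, each equal to $q$ near the origin and for $|x|\ge r$. Any architecture that contains $(1+c)$-optimal controllers for two of these costs also contains a controller with a closed loop equilibrium in $\mathbb X\setminus\{0\}$.

Thus an architecture that is stabilizing for all weights is $(1+c)$-optimal for at most one $q_j$. A union of $m$ such architectures serves at most $m$ of the costs.

**Corollary 1 (Training paths):** Under Assumptions 1 and 2, the stabilizing controllers form infinitely many connected components. Moreover, fix any initial controller, such as (6) with $\mathcal N=0$. For all but at most one $j$, every continuous path from it to a $(1+c)$-optimal controller for $q_j$ passes through a controller with an equilibrium in $\mathbb X\setminus\{0\}$.

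*Proof:* By Proposition 1 each $q_j$ has a $(1+c)$-optimal controller, and by Theorem 1 these lie in different components. Two paths from the same initial controller form an architecture, which gives the second claim. ∎

The second claim applies even to architectures designed with full knowledge of $q_j$.

### C. THE WINDING NUMBER

Let $u$ be a continuous $\mathbb U$-valued feedback with $u(x)=-Kx+o(|x|)$ and no equilibrium in $\mathbb X\setminus\{0\}$. Define

$$\omega_u(s)=\frac{u(\bar x(s))-\bar u(s)}{s}\quad(s>0),\qquad \omega_u(0)=\omega_0:=-K\bar x'(0)-\bar u'(0).$$

This is a continuous path in $\mathbb R^2$. It does not vanish for $s>0$, since a zero would be an equilibrium. Differentiating the trim equation gives $B\omega_0=(A-BK)\bar x'(0)\ne0$, so it does not vanish at $s=0$ either.

Since $\bar u(1)\notin\mathbb U$, there is a unit vector $e$ with $e\cdot(v-\bar u(1))>0$ for all $v\in\mathbb U$. So the LQR gain fixes one end of the path, and the input bounds confine the other end to a half-plane. Fix values of $\arg\omega_0$ and $\arg e$, and continue $\arg\omega_u(s)$ from $s=0$. The *winding number* $k(u)$ is the integer with

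$$|\arg\omega_u(1)-\arg e-2\pi k(u)|<\pi/2 .$$

Since $|\bar x(s)|=O(s)$, the path $\omega_u$ depends continuously on $u$ in the distance (5). Hence $k$ is locally constant where it is defined.

Theorem 1 follows from two facts about $k$. To state them, fix a compact neighborhood $\mathbb X'\subset\mathcal O$ of $\mathbb X$.

**Theorem 2 (Twisted optimal feedback):** Under Assumptions 1 and 2, for every $r>0$ there are regular costs $q_j$, $j\in\mathbb Z$, equal to $q$ near the origin and for $|x|\geq r$, whose optimal feedbacks satisfy

$$k(u_j^*)=k(u^*)+2j .$$

There is a constant $C$, independent of $r$ and $j$, such that $q/C\le q_j\le Cq$, the difference $u_j^*-u^*$ is $C$-Lipschitz, and on $\mathbb X'$ the value functions satisfy

$$V\le V_j\le C|x|^2,\qquad|\nabla V_j|\le C|x|. \tag{7}$$

**Theorem 3 (Cost determines winding):** For the costs of Theorem 2 there is $c>0$, independent of $r$ and $j$, such that every controller $\hat u$ that is $(1+c)$-optimal for $q_j$ has $k(\hat u)=k(u_j^*)$.

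Theorem 3 is not a pointwise perturbation statement. The number $k$ is read off a single curve, and near-optimal cost controls the error $\hat u-u_j^*$ only in an integral sense along trajectories.

*Proof of Theorem 1:* Suppose no controller of the architecture has an equilibrium in $\mathbb X\setminus\{0\}$. Then $k$ is defined and locally constant on a connected set, so it is constant. By Theorems 2 and 3, the architecture contains $(1+c)$-optimal controllers for at most one $q_j$. ∎

### D. SHARPNESS AND SCOPE

The input bounds are essential. Consider a linear plant with unbounded inputs and a domain that is star-shaped about the origin, and remove $\sigma$ and $\operatorname{sat}$ from (6). Multiplying the first-layer weights by $s\in(0,1]$ replaces $\hat u$ by $\hat u(sx)/s$. If $\hat u$ is stabilizing, so is this controller, because its trajectories are rescaled trajectories of $\hat u$. At $s=0$ we reach LQR. So the stabilizing networks form a single architecture, and the proof of Proposition 1 shows that it is near-optimal for every regular cost.

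For the costs $q_j$, the loss is a bounded factor. Since $q_j\le Cq$ and $V\le V_j$, a controller that is $2$-optimal for $q$ is $2C$-optimal for all $q_j$.

Our bound concerns worst-case relative cost. The constant $c$ depends on the problem, and the bound may be attained only at states close to the origin. We make no claim about average cost, or about approximation in the unweighted uniform norm. Discontinuous controllers and controllers with memory are not covered.

## IV. CONCLUSION

For the two-input plants considered here, the local guarantee of [1] cannot be made semi-global while keeping the capacity to be near-optimal for all costs. The obstruction comes from two features that are built into those architectures, the LQR gain and input saturation. It is present even for stable linear plants with three states. For all but at most one of our costs, continuous training from a given initialization must pass through a controller with an unwanted steady state before it becomes near-optimal. Whether an equally general obstruction exists for other numbers of inputs remains open.

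## APPENDIX: PROOFS

We first twist a stabilizer of a three-dimensional model (Section A) and transfer it to all linear plants (Section B). Sections C–E prove Theorems 2 and 3 and Proposition 1.

We write GAS for globally asymptotically stable. The number of *turns* of a path in $\mathbb R^2\setminus\{0\}$ is its total change of argument divided by $2\pi$. The symbol $\chi$ denotes a smooth compactly supported cutoff with values in $[0,1]$, equal to $1$ on the unit ball.

### A. A THREE-DIMENSIONAL MODEL

Consider the plant

$$\dot z=-y_1,\qquad\dot y=v,\qquad\xi=(z,y)\in\mathbb R\times\mathbb R^2 .$$

Under $v_{\rm lin}=(-2(y_1-z),\,-y_2)$, the function $W_0=z^2+(y_1-z)^2+y_2^2$ satisfies $\dot W_0=-2W_0$.

**Lemma 1 (Twisted stabilizer):** For each integer $j$ there is a smooth feedback $v_j$, equal to $v_{\rm lin}$ outside a compact subset of $\mathbb R^3\setminus\{0\}$, such that the closed loop is GAS and $t\mapsto v_j(t,0,0)$, $t>0$, makes $2j$ turns.

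*Proof:* We construct a smooth proper function $W_j$ with the control Lyapunov property

$$\nabla_yW_j(\xi)=0,\ \ \xi\ne0\quad\Longrightarrow\quad y_1\,\partial_zW_j(\xi)>0. \tag{8}$$

*Step 1: a planar function.* Let $H$ be smooth and nondecreasing, with $H=0$ on $(-\infty,0]$, $H=1$ on $[1,\infty)$, and $H'(1/2)>0$. Put $a_3(z)=hH(z+6)$, where $hH'(1/2)>17$. Choose a smooth function $m\ge0$ with compactly supported derivative, such that $m'\ge a_3'$ everywhere and $m'>a_3'+32$ on $[-6,3]$. Put $a_1(z)=m(z)H(z-3)$ and $a_2=m-a_1$. Then all $a_i\ge0$ and $a_1'\ge0$. Also $a_1=0$ for $z\le3$ and $a_2=0$ for $z\ge4$. Define

$$D(z,s)=a_1(z)H(s-1)+a_2(z)H(s-2)-a_3(z)H(s-3),$$
$$S(z,s)=z^2+(s-z)^2+D(z,s)+D(-z,-s).$$

The derivative $D_z$ lies between $0$ and $a_1'$ for $s\le2$, and between $a_1'$ and $m'$ for $2\le s\le3$. It is at least $m'-a_3'$ for $s\ge3$. Hence $D_z\ge0$. For $s\ge0$,

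$$S_s=2(s-z)+a_1H'(s-1)+a_2H'(s-2)-a_3H'(s-3),\qquad S_z=4z-2s+D_z .$$

We claim that

$$S_s=0,\ \ (z,s)\ne0\quad\Longrightarrow\quad sS_z>0. \tag{9}$$

Since $S(-z,-s)=S(z,s)$ and $S_s(z,0)=-2z$, it suffices to treat $s>0$. If $s\notin(3,4)$ or $z\le-6$, then $S_s=0$ forces $s\le z$, so $S_z\ge2z>0$. If $s\in(3,4)$ and $z\ge3$, then $S_z>12-8$. If $s\in(3,4)$ and $-6\le z\le3$, then $S_z>-24-8+32=0$. This proves (9).

*Step 2: separating the critical points.* Let $\Gamma$ be the polygonal path in the $(z,s)$ plane through

$$(3,0),\quad(3,2),\quad(4,2),\quad(4,\tfrac72),\quad(-5,\tfrac72).$$

On its four segments, $S_s$ is at most $2(s-3)$, $2(2-z)$, $2(s-4)$, and $17-hH'(1/2)$, respectively. So $S_s<0$ on $\Gamma$, and $S_s>0$ on $-\Gamma$. Let

$$I=\big([-5,3]\times[0,\tfrac72]\big)\cup\big([3,4]\times[2,\tfrac72]\big),\qquad\mathcal I=I\cup(-I).$$

The boundary of $\mathcal I$ relative to the strip $|z|\le5$ consists of $\pm\Gamma$ and the segments $s=0$, $3\le|z|\le5$. It contains no zero of $S_s$. Hence the zeros of $S_s$ that lie in the strip and outside $\mathcal I$ form a compact set, disjoint from $\mathcal I\cup\{s=0\}$.

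Choose a smooth compactly supported $\eta(z,s)$ that equals $10$ on this compact set and vanishes near $\mathcal I\cup\{s=0\}$. Put

$$W(z,y)=S(z,y_1)+\big(y_2-\eta(z,y_1)\big)^2 .$$

We have $\nabla_yW=0$ exactly when $y_2=\eta$ and $S_s=0$, and there $W_z=S_z$. So $W$ satisfies (8).

For $|z|\le5$, the zeros of $\nabla_yW$ are of two kinds. The *outer* zeros have $y_2=10$. The *inner* zeros have $y_2=0$ and $(z,y_1)\in\mathcal I$, so $|y_1|\le7/2$. The shape of $\mathcal I$ gives the key property: inner zeros have $y_1\in(-7/2,0)$ when $4\le z\le5$, and $y_1\in(0,7/2)$ when $-5\le z\le-4$.

*Step 3: twisting.* Let $b(z)=(b_1(z),0)$ be smooth, with $|b_1|\le7/4$ and $b_1=\mp7/4$ for $\pm z\ge4$. Let $\operatorname{Rot}(\theta)$ denote rotation by $\theta$, and define

$$\psi_z(y)=b+\operatorname{Rot}(\theta)(y-b),\qquad\theta=2\pi j\,\big[1-H(|z|-4)\big]\big[1-H(|y-b|-6)\big].$$

This is a smooth family of diffeomorphisms that preserve the circles centered at $b(z)$. It is the identity where $|z|\ge5$, where $|y-b|\ge7$, and where both $|z|\le4$ and $|y-b|\le6$. Put $W_j(z,y)=W(z,\psi_z(y))$.

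The zeros of $\nabla_yW_j$ are the preimages under $\psi_z$ of the zeros of $\nabla_yW$. At corresponding zeros, $\partial_zW_j=W_z$. So (8) holds for $W_j$ provided the sign of $y_1$ is preserved at these points. The outer zeros are fixed, and so are the inner zeros for $|z|\le4$. For $4\le|z|\le5$, the inner zeros lie in the open disc $|y-b|<7/4$. This disc is preserved and does not meet the line $y_1=0$. Thus (8) holds.

*Step 4: the feedback.* The function $W_j$ is proper and equals $W_0$ near the origin. Under $v_{\rm lin}$ we have $\dot W_j=-2W_0+O(|\xi|)$ for large $\xi$. Indeed, $D$ has bounded gradient, $\eta$ has compact support, and the motion of $(z,y_1)$ does not depend on $y_2$.

Hence the nonzero states at which $\dot W_j\ge0$ under $v_{\rm lin}$ form a compact set. By (8), $\nabla_yW_j\ne0$ on this set. Let $\rho\ge0$ be smooth, compactly supported in $\mathbb R^3\setminus\{0\}$, and large on this set. Under

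$$v_j=v_{\rm lin}-\rho\,\nabla_yW_j$$

we have $\dot W_j<0$ for all $\xi\ne0$. So all trajectories are bounded and converge to the origin, near which the closed loop is linear and stable.

*Step 5: counting turns.* On the ray $y=0$, $z>0$, we have $\dot z=0$, so $v_j\cdot\nabla_yW_j=\dot W_j<0$. For small and large $z$, both $v_j$ and $-\nabla_yW_j$ equal $(2z,0)$. Therefore $v_j$ and $\nabla_yW_j$ make the same number of turns along the ray.

Outside $4\le z\le5$ we have $\nabla_yW_j(z,0)=(-2z,0)$. Within this interval, $\psi_z$ is a rigid rotation near $y=0$, by an angle $\theta$ that runs from $2\pi j$ to $0$. So

$$\nabla_yW_j(z,0)=\operatorname{Rot}(-\theta)\,\nabla_yW(z,\psi_z(0)).$$

The first factor contributes $j$ turns. The point $\psi_z(0)$ makes $-j$ turns around the circle $|y-b|=7/4$. On this circle $\nabla_yW=(S_s,2y_2)$, with $S_s<0$ at $y_1=0$ and $S_s>0$ at $y_1=-7/2$. The segment from $\nabla_yW$ to the reflected field $(b_1-y_1,\,y_2)$ therefore avoids zero, and the two fields have the same direction at $y=0$. The reflected field makes $j$ turns along $\psi_z(0)$. The total is $2j$. ∎

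### B. LINEAR PLANTS

The pairs $(x^\circ,u^\circ)$ with $Ax^\circ+Bu^\circ=0$ form a plane, and $x^\circ\ne0$ for every nonzero pair. Let $\ell$ be a continuous feedback for $\dot x=Ax+Bu$ with no nonzero equilibrium, equal to one linear map near zero and near infinity. Its *twist* is the number of turns of $t\mapsto\ell(tx^\circ)/t-u^\circ$, $t>0$. The punctured plane is connected, so the twist is the same for all nonzero pairs.

**Lemma 2 (Twisted value function):** Under Assumption 1, for each sign there is a smooth $E\ge0$, compactly supported in $\mathbb R^n\setminus\{0\}$, with the following properties. Put $V_L=x^TPx+E$ and $\kappa=-\frac12R^{-1}B^T\nabla V_L$. Then

$$\nabla V_L\cdot(Ax+B\kappa)+|\kappa|_R^2\le-\tfrac12x^TQx, \tag{10}$$

and $\kappa$ has twist $\pm2$.

*Proof:* *Step 1: embedding the model.* By the Brunovský normal form [16], there are linear outputs $\phi_1,\phi_2$ and integers $n_1\ge n_2\ge1$ with $n_1+n_2=n$ such that the derivatives $\phi_i^{(l)}$, $0\le l<n_i$, are coordinates, and $(\phi_1^{(n_1)},\phi_2^{(n_2)})$ can be taken as a new input. Since $n\ge3$, we have $n_1\ge2$. With $L=d/dt+1$, set

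$$z=L^{n_1-2}\phi_1,\qquad y_1=-\dot z,\qquad y_2=L^{n_2-1}\phi_2 .$$

Let $w$ collect $L^l\phi_1$ for $l<n_1-2$ and $L^l\phi_2$ for $l<n_2-1$. After a substitution $u=Fx+Mv$ with $M$ invertible, the plant becomes

$$\dot w=A_ww+B_w\xi,\qquad\dot z=-y_1,\qquad\dot y=v,$$

where $A_w$ is triangular with diagonal entries $-1$. If $n=3$, there is no $w$. Apply

$$v=v_{\rm lin}(\xi)+\chi(w/\rho)\,(v_j-v_{\rm lin})(\xi),\qquad j=\pm1 .$$

The closed loop is a stable linear system with an input bounded independently of the constant $\rho$. So $\limsup|w(t)|$ is bounded independently of $\rho$ and of the initial state. For large $\rho$ the cutoff eventually equals $1$ along every trajectory. Then $\xi\to0$ by Lemma 1, and $w\to0$.

In the original variables this GAS feedback is $-K_1x+d_1(x)$. Here $A-BK_1$ is Hurwitz and $d_1$ is compactly supported in $\mathbb R^n\setminus\{0\}$. Consider the trim ray $\xi=(t,0,0)$, $w=-A_w^{-1}B_w\xi$. For large $\rho$, the input minus the trim input equals $Mv_j(t,0,0)$ along this ray. So the twist is $2j\operatorname{sign}\det M$, and both signs occur.

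*Step 2: restoring the LQR gain.* The stabilizing gains form an open connected set [7]. Take a smooth path $K_s$, $s\in[0,1]$, in this set from $K_0=K$ to $K_1$. Define $P_s$ by

$$(A-BK_s)^TP_s+P_s(A-BK_s)=-I .$$

Let $s:\mathbb R\to[0,1]$ be smooth and compactly supported, with small derivative, and equal to $1$ on a long interval. Put $\ell_0(x)=-K_{s(\log|x|)}x$. Under $\ell_0$, the derivative of $x^TP_{s(\log|x|)}x$ is at most $-(1-C\sup|s'|)|x|^2$. So $\ell_0$ is GAS.

Choose two level ellipsoids of $x^TP_1x$ with the support of $d_1$ strictly between them. Take the interval so long that $s=1$ on the shell between them, and put $\ell=\ell_0+d_1$. Both solid ellipsoids are forward invariant under $\ell$. A trajectory follows $\ell_0$ until it enters the larger one. It then follows $-K_1x+d_1$ until it enters the smaller one, and follows $\ell_0$ afterwards. Hence $\ell$ is GAS.

Along a trim ray the gain goes from $K$ to $K_1$ and returns by the same path, so these two contributions to the twist cancel. Thus $\ell=-Kx+d$ has twist $\pm2$, where $d$ is smooth and compactly supported in $\mathbb R^n\setminus\{0\}$.

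*Step 3: the value function.* Define

$$E_0(x)=\int_0^\infty|d(x(t))|_R^2\,dt$$

along the closed loop of $\ell$. Locally uniformly in $x$, trajectories enter in finite time an invariant ellipsoid on which $d=0$. So $E_0$ is smooth and vanishes near the origin. It is bounded, since a trajectory contributes nothing before it enters a large invariant ellipsoid containing the support of $d$. The Riccati equation gives

$$x^TQx+|u|_R^2+2x^TP(Ax+Bu)=|u+Kx|_R^2 ,$$

and hence

$$\nabla(x^TPx+E_0)\cdot(Ax+B\ell)+|\ell|_R^2=-x^TQx .$$

Put $E=\chi(x/\rho)E_0$ with $\rho$ large. Replacing $E_0$ by $E$ changes the left side only for $|x|\ge\rho$, and by an amount bounded independently of $\rho$. So (10) holds with $\ell$ in place of $\kappa$.

The left side of (10) is a convex function of the input, minimized by $\kappa$. Thus (10) holds for every convex combination of $\ell$ and $\kappa$. None of these has a nonzero equilibrium, so $\kappa$ and $\ell$ have the same twist. ∎

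### C. PROOF OF THEOREM 2

Put $q_0=q$. For $j\ne0$, take $E$ from Lemma 2 with the sign of $j$. Let $\Sigma$ be a closed spherical shell about the origin that contains the support of $E$ in its interior. Choose scales $\varepsilon_1\gg\dots\gg\varepsilon_{|j|}$ so small that the shells $\varepsilon_i\Sigma$ are disjoint and lie in $\{|x|<r\}$, inside the region where $V$ is smooth. Define

$$V_j=V+\sum_i\varepsilon_i^2E(x/\varepsilon_i),\qquad q_j=-\min_{u\in\mathbb U}\big\{\nabla V_j\cdot(f+gu)+|u|_R^2\big\} \tag{11}$$

on $\mathcal O$, and put $q_j=q$ elsewhere. Off the supports of the added terms, $q_j=q$ and $u_j^*=u^*$.

On one shell write $x=\varepsilon x'$. As $\varepsilon\to0$, uniformly for $x'\in\Sigma$,

$$\nabla V_j(x)/\varepsilon\to\nabla V_L(x'),\qquad f(x)/\varepsilon\to Ax',\qquad g(x)\to B .$$

The unconstrained minimizers for $V$ and $V_j$ are $O(\varepsilon)$, so they lie inside $\mathbb U$. Hence $q_j$ is smooth, and

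$$u_j^*=u^*-\tfrac12R^{-1}g^T\sum_i\varepsilon_i(\nabla E)(x/\varepsilon_i). \tag{12}$$

Moreover, $q_j(\varepsilon x')/\varepsilon^2$ converges uniformly to minus the left side of (10). So for small scales,

$$\tfrac14x^TQx\le q_j\le C|x|^2$$

on the shells. It follows that $q_j$ is regular, with solution $V_j$ of (2). The shells are disjoint, and only two functions $E$ are used. The uniform bounds in the theorem therefore follow from (11) and (12).

It remains to count turns. Assumption 2 gives $s/C\le|\bar x(s)|\le Cs$. So there are $0<t_1<t_2$ such that $\bar x(s)\in\varepsilon_i\Sigma$ only if $s\in[\varepsilon_it_1,\varepsilon_it_2]$. Choose the scales so that these intervals are disjoint. Outside their interiors, $\omega_{u_j^*}=\omega_{u^*}$.

On one interval put $s=\varepsilon t$, and let $(x^\circ,u^\circ)=(\bar x'(0),\bar u'(0))$. By (12), as $\varepsilon\to0$ and uniformly for $t\in[t_1,t_2]$,

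$$\omega_{u^*}(\varepsilon t)\to\omega_0,\qquad\omega_{u_j^*}(\varepsilon t)\to\kappa(tx^\circ)/t-u^\circ .$$

The second limit avoids zero and makes $2\operatorname{sign}j$ turns. So for small scales, each of the $|j|$ intervals adds $2\operatorname{sign}j$ to the winding number. ∎

### D. PROOF OF THEOREM 3

We choose small constants $\delta$ and then $\tau$ below, and set $c=\tau^2$. Let $\hat u$ be $(1+c)$-optimal for $q_j$. All constants denoted by $C$ or $O(\cdot)$ are independent of $r$, $j$, $\hat u$, $\delta$, and $\tau$.

Write $F^*=f+gu_j^*$. Theorem 2 and the inequality $\nabla V_j\cdot F^*\le-q_j$ give

$$|x|/C\le|F^*(x)|\le C|x|\qquad\text{on }\mathbb X'. \tag{13}$$

The feedback $u^*$ is continuous and is Lipschitz near the origin, and $u_j^*-u^*$ is uniformly Lipschitz. So there is a function $\mu$, independent of $r$ and $j$, with $\mu(\tau)\to0$ as $\tau\to0$ and

$$|u_j^*(x')-u_j^*(x)|\le\mu(\tau)|x|\qquad\text{for }x\in\mathbb X,\ |x'-x|\le\tau|x|. \tag{14}$$

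*Step 1: a homotopy through chords.* Let $x(t)$ be the trajectory of $\hat u$ from $x\in\mathbb X\setminus\{0\}$. Since $\mathbb U$ is bounded, it stays in $\mathbb X'$ for $t\le\tau$ when $\tau$ is small. Put $\Delta(t)=(\hat u-u_j^*)(x(t))$. By (4), (7), and the Cauchy-Schwarz inequality,

$$\int_0^\tau|\Delta|\,dt\le C\sqrt{\tau cV_j(x)}\le C\tau^{3/2}|x|. \tag{15}$$

Since $\dot x=F^*+g\Delta$, Grönwall's inequality gives $|x(t)-x|\le C\tau|x|$ for $t\le\tau$. Define a continuous homotopy by

$$\Phi_\lambda(x)=\begin{cases}f(x)+g(x)\hat u(x),&\lambda=0,\\ \big(x(\lambda\tau)-x\big)/(\lambda\tau),&0<\lambda\le1,\\ (2-\lambda)\Phi_1(x)+(\lambda-1)F^*(x),&1\le\lambda\le2.\end{cases}$$

The map $f+gu$ is Lipschitz in $x$ on bounded sets, uniformly for $u\in\mathbb U$. Therefore

$$\Phi_\lambda(x)=f(x)+g(x)u_\lambda(x)+O(\tau|x|), \tag{16}$$

where $u_\lambda(x)\in\mathbb U$ is a convex combination of $u_j^*(x)$ and the values $\hat u(x(t))$, $t\le\tau$. For $\lambda=0$ and $\lambda=2$ the error term is absent.

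The homotopy has no zero on $\mathbb X\setminus\{0\}$. For $\lambda\le1$, a zero would be an equilibrium or a periodic point, whereas $x(t)\to0$. For $\lambda\ge1$, (14)–(16) give

$$|\Phi_1-F^*|\le C\big(\sqrt\tau+\mu(C\tau)\big)|x| .$$

For small $\tau$ this is less than $|F^*|$, by (13).

*Step 2: thickening the trim arc.* Let the columns of $N(s)$ be a continuous basis of the orthogonal complement of the range of $g(\bar x(s))$. Put $Y(s)=A(s)^TN(s)$. By Assumption 2, $Y$ has rank $n-2$, so $N^TA(s)Y=Y^TY$ is invertible. Hence $[A(s)Y(s),\,g(\bar x(s))]$ is invertible.

For $p\in\mathbb R^{n-2}$ with $|p|\le1$, define

$$X(s,p)=\bar x(s)+\delta sY(s)p,\qquad T(s,p)=\big[A(s)Y(s),\ g(X(s,p))\big].$$

For small $\delta$ we have $X\in\mathbb X$ and $s/C\le|X|\le Cs$, and $T^{-1}$ is uniformly bounded. Taylor's formula gives

$$f(X)+g(X)\bar u(s)=\delta sA(s)Y(s)p+O(\delta^2s^2|p|^2).$$

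For $s>0$ let $G(s,\lambda,p)=T^{-1}\Phi_\lambda(X)/s$, and write $G=(G^1,G^2)\in\mathbb R^{n-2}\times\mathbb R^2$. This map has no zero. By (16),

$$G=\Big(\delta p,\ \frac{u_\lambda(X)-\bar u(s)}{s}\Big)+O(\delta^2|p|^2)+O(\tau), \tag{17}$$

and the last term is absent for $\lambda\in\{0,2\}$. Choose $\delta$ small and then $\tau$ much smaller than $\delta$. We obtain four properties.

1. We have $p\cdot G^1>0$ if $|p|=1$, and also if $p\ne0$ and $\lambda\in\{0,2\}$.
2. We have $G(s,0,0)=(0,\omega_{\hat u}(s))$ and $G(s,2,0)=(0,\omega_{u_j^*}(s))$.
3. We have $e\cdot G^2>0$ at $s=1$, because $e\cdot(v-\bar u(1))$ has a positive minimum over $v\in\mathbb U$.
4. We have $\omega_0\cdot G^2>0$ for $s\le s_0$, where $s_0\in(0,1)$ may depend on $\hat u$ and $q_j$.

For the last property, recall that both feedbacks equal $-Kx+o(|x|)$. So $u_\lambda(X)=-KX+O(\tau s)+o(s)$, and (17) gives $G^2=\omega_0+O(\delta+\tau)+o(1)$ as $s\to0$.

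*Step 3: degree.* Consider the $n$-dimensional cell

$$\mathcal B=[s_0,1]\times[0,2]\times\{|p|\le1\}.$$

Since $G$ has no zero, its Brouwer degree on $\mathcal B$ is $0$. Put $h(s,\lambda)=G^2(s,\lambda,0)$.

The straight-line homotopy from $G$ to $(p,h(s,\lambda))$ has no zero on $\partial\mathcal B$. On the face $|p|=1$ this follows from property 1. On the faces $\lambda\in\{0,2\}$ it follows from properties 1 and 2. On the faces $s\in\{s_0,1\}$ it follows from properties 3 and 4. By homotopy invariance and the product formula for the degree, $h$ makes zero turns around the boundary of $[s_0,1]\times[0,2]$.

On the sides $\lambda=0$ and $\lambda=2$, the map $h$ equals $\omega_{\hat u}$ and $\omega_{u_j^*}$. On the side $s=1$ it stays in the half-plane about $e$. On the side $s=s_0$ it stays in the half-plane about $\omega_0$, as do both paths for $s\le s_0$. The number of turns is therefore $\pm(k(\hat u)-k(u_j^*))$, and the two winding numbers are equal. ∎

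### E. PROOF OF PROPOSITION 1

Let $\Omega=\{V\le1+\max_{\mathbb X}V\}$, which is compact. For $\delta\in(0,1)$ put

$$\tilde u=(1-\delta\min\{|x|,1\})\,u^* .$$

This feedback takes values in $\operatorname{int}\mathbb U$ and equals $-Kx+o(|x|)$. Hence $a(x)=\sigma^{-1}(\tilde u(x))-\operatorname{sat}(-Kx)$ is continuous and $o(|x|)$. The matrix $M(x)=a(x)x^T/|x|^2$, with $M(0)=0$, is continuous and satisfies $M(x)x=a(x)$.

One-hidden-layer $\tanh$ networks are dense in the continuous functions on a compact set [17]. Choose $\mathcal N$ with $|\mathcal N-M|\le\delta$ on $\Omega$. The controller (6) then satisfies $|\hat u-u^*|\le C\delta|x|$ on $\Omega$.

On $\Omega$, both $\nabla V$ and $u^*$ are $O(|x|)$, and $q\ge|x|^2/C$. Subtracting (2) gives

$$q+|\hat u|_R^2+\nabla V\cdot(f+g\hat u)=\nabla V\cdot g(\hat u-u^*)+|\hat u|_R^2-|u^*|_R^2\le C\delta q .$$

So $\dot V\le-(1-C\delta)(q+|\hat u|_R^2)$ on $\Omega$. For small $\delta$, trajectories from $\mathbb X$ remain in $\Omega$, and $J_q[\hat u;x]\le V(x)/(1-C\delta)\le(1+\varepsilon)V(x)$. ∎
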